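# Sharp Cycle Consistency Across Different Spaces Under Lower Ricci Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bidirectional Gromov-Monge divergences match two metric measure spaces by a pair of maps, and rely on an averaged cross distortion to make the maps mutually inverse. That it does so was known only in the limit of vanishing distortion. We find the optimal quantitative form of this principle when one space is a manifold with Ricci curvature bounded below and the other is arbitrary. If the cross distortion is $\varepsilon$, then every quantile of the round-trip error is $O(\sqrt\varepsilon)$, in every dimension, and its mean is $O(\varepsilon/v)$, where $v$ is the volume. Both bounds are sharp. Without curvature, the exponent in dimension $N$ falls to $1/(N+1)$. We also show that the Gromov-Wasserstein distance is equivalent to its bilinear relaxation, and that the unbalanced objective is equivalent to an isometry-regularized cycle GAN objective. The proofs rest on two comparison theorems for Ricci curvature: a linear bound on the volume of approximate bisectors, and a Lipschitz stability estimate for almost minimizing geodesics that needs no volume bound.

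## 1 Introduction

Unsupervised translation and shape matching seek maps $f:\mathcal X\to\mathcal Y$ and $g:\mathcal Y\to\mathcal X$ that transport two distributions onto each other and are approximately inverse. Cycle GAN (Zhu et al., 2017) penalizes the round-trip error $d_{\mathcal X}(x,g(f(x)))$ directly. Zhang, Mroueh, Goldfeld and Sriperumbudur (2021) proposed a geometric foundation for this practice. They relax the two-map formula for the Gromov-Hausdorff distance from $L^\infty$ to $L^p$, and entrust cycle consistency to the average of
$$\big|d_{\mathcal X}(x,g(y))-d_{\mathcal Y}(f(x),y)\big|$$
over independent $x$ and $y$. This yields the bidirectional Gromov-Monge (BGM) distance, its unbalanced version (UBGM), and the generalized maximum mean discrepancy (GMMD).

In $L^\infty$, this cross term bounds the round-trip error: substitute $y=f(x)$. In $L^p$ the substitution is unavailable, because the graph of $f$ is typically a null set. Zhang et al. prove by compactness that maps whose total distortion tends to zero subconverge to mutually inverse isometries. This gives no rate, and so says nothing about a trained model with a small positive loss.

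We determine how much cycle consistency such a loss guarantees. Our contributions are as follows.

- In Section 3 we bound the round-trip error by the cross term alone, with optimal exponents and optimal dependence on volume. We deduce an equivalence between the Gromov-Wasserstein (GW) distance and co-optimal transport. We also compare UBGM with cycle GAN in both directions, and show that $N+3$ matched pairs extend a correspondence to new points.
- In Section 4 we give the two geometric estimates behind these results. The first says that a random point is rarely almost equidistant from two given points. The second is a sharp quantitative form of the non-branching of geodesics.
- In Section 5 we give examples that establish sharpness and show the role of curvature.

## 2 Background and Preliminaries

### 2.1 Notations

A metric measure (mm) space $(\mathcal X,d_{\mathcal X},P)$ is a compact metric space with a Borel probability measure. We abbreviate $d=d_{\mathcal X}$ and $d_a=d(a,\cdot)$. Open balls are written $B(a,r)$, the set of couplings is $\Pi(P,Q)$, and $s\vee t=\max\{s,t\}$. The *profile distance* on $\mathcal X$ is
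$$\bar d(a,b):=\int|d_a-d_b|\,\mathrm dP\ \le\ d(a,b).$$

**Definition 1 (Admissible spaces).** Fix an integer $N\ge2$, $\kappa\ge0$ and $\Lambda\ge1$. An mm space is *admissible* if it is a closed connected Riemannian $N$-manifold with its geodesic distance, and
$$\mathrm{Ric}\ge-(N-1)\kappa^2,\qquad \mathrm{diam}\le1,\qquad \Lambda^{-1}\mathfrak m\le P\le\Lambda\mathfrak m .$$
Here $\mathfrak m=\mathrm{vol}/v$ and $v=\mathrm{vol}(\mathcal X)$.

The diameter bound only fixes the scale. There is no assumption on sectional curvature or injectivity radius. Throughout, $C,c>0$ depend only on $N,\kappa,\Lambda$, while $C_v$ may also depend on a lower bound for the volume.

### 2.2 Distortions and Round Trips

For $\pi,\gamma\in\Pi(P,Q)$ and $1\le p<\infty$, let
$$\mathsf B_p(\pi,\gamma):=\Big(\iint\big|d_{\mathcal X}(x,x')-d_{\mathcal Y}(y,y')\big|^p\,\mathrm d\pi(x,y)\,\mathrm d\gamma(x',y')\Big)^{1/p}.$$
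The GW distance (Mémoli, 2011) is $\mathsf{GW}_p:=\inf_\pi\mathsf B_p(\pi,\pi)$. Its bilinear relaxation is co-optimal transport (Redko et al., 2020), $\mathsf{COOT}_p:=\inf_{\pi,\gamma}\mathsf B_p(\pi,\gamma)$.

For measurable maps $f,g$, put $\pi_f=(\mathrm{id},f)_\sharp P$ and $\gamma_g=(g,\mathrm{id})_\sharp Q$. The formula for $\mathsf B_p$ makes sense for these measures whether or not they are couplings. The three distortions of Zhang et al. (2021) are
$$\Delta^{(p)}_{\mathcal X}(f)=\mathsf B_p(\pi_f,\pi_f),\qquad \Delta^{(p)}_{\mathcal Y}(g)=\mathsf B_p(\gamma_g,\gamma_g),\qquad \Delta^{(p)}_{\mathcal X,\mathcal Y}(f,g)=\mathsf B_p(\pi_f,\gamma_g),$$
and $\Delta_p(f,g)$ is their sum. BGM minimizes $\Delta_p$ over *Monge pairs*, meaning $f_\sharp P=Q$ and $g_\sharp Q=P$. UBGM replaces these two constraints by penalties.

**Definition 2 (Round trip).** A round trip for $\pi,\gamma\in\Pi(P,Q)$ is a random triple $(A,Z,B)\in\mathcal X\times\mathcal Y\times\mathcal X$ with $(A,Z)\sim\pi$ and $(B,Z)\sim\gamma$.

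Round trips exist by the gluing lemma. For a Monge pair, take $A\sim P$, $Z=f(A)$ and $B=g(f(A))$.

## 3 Cycle Consistency Across Metric Measure Spaces

### 3.1 The Cross Term Controls the Round Trip

Our main result imposes no condition on the second space and no regularity on the maps.

**Theorem 1 (Sharp cycle consistency).** *Let $(\mathcal X,d,P)$ be admissible with volume $v$, and let $(\mathcal Y,d_{\mathcal Y},Q)$ be any mm space. Let $(A,Z,B)$ be a round trip for $\pi,\gamma\in\Pi(P,Q)$, and set $\varepsilon_p=\mathsf B_p(\pi,\gamma)$. Then:*

1. *$\mathsf B_1(\pi,\pi)+\mathsf B_1(\gamma,\gamma)\le C\varepsilon_1$.*
2. *There is $\alpha=\alpha(N,\kappa)>0$ such that, for all $\lambda>0$,*
$$\mathbb P\big(d(A,B)>\lambda\sqrt{\varepsilon_1}\big)\le C\lambda^{-\alpha}.$$
3. *For every $1\le p<\infty$,*
$$\mathbb E\,d(A,B)\le Cv^{-1}\varepsilon_1,\qquad \|d(A,B)\|_{L^p}\le Cv^{-2}\varepsilon_p .$$

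The proof is in Appendix A.2. A midpoint argument gives the first claim and shows that $A$ and $B$ are close in the profile distance. The main difficulty is to pass from $\bar d$ back to $d$, which is the purpose of Section 4.

**Corollary 1 (The bilinear relaxation loses only a constant).** *If $\mathcal X$ is admissible and $\mathcal Y$ is arbitrary, then*
$$\mathsf{COOT}_1\le\mathsf{GW}_1\le C\,\mathsf{COOT}_1,\qquad \mathsf{COOT}_p\le\mathsf{GW}_p\le Cv^{-2}\,\mathsf{COOT}_p .$$
*With the same constants, $\Delta_p(f,g)$ is bounded by a multiple of $\Delta^{(p)}_{\mathcal X,\mathcal Y}(f,g)$ for every Monge pair.*

Indeed, the triangle inequality bounds both $\mathsf B_p(\pi,\pi)$ and $\mathsf B_p(\gamma,\gamma)$ by $\varepsilon_p+\|d(A,B)\|_{L^p}$. Thus two of the three terms in BGM are redundant up to constants.

### 3.2 Cycle GAN and the Unbalanced Divergence

Trained maps do not preserve measure exactly, and a kernel penalty controls their pushforwards only weakly. The next result therefore assumes nothing about marginals. Write the cycle GAN loss as
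$$\mathsf{Cyc}(f,g):=\int d_{\mathcal X}\big(x,g(f(x))\big)\,\mathrm dP(x)+\int d_{\mathcal Y}\big(y,f(g(y))\big)\,\mathrm dQ(y).$$

**Theorem 2 (Equivalence with cycle GAN).** *Let both spaces be admissible, of dimension $N$ and volume at least $v$. For all $L$-Lipschitz maps $f,g$,*
$$\frac{\Delta_1(f,g)}{C_v(1+L)}\ \le\ \mathsf{Cyc}(f,g)+\Delta^{(1)}_{\mathcal X}(f)+\Delta^{(1)}_{\mathcal Y}(g)\ \le\ C_v(1+L)\,\Delta_1(f,g).$$

See Appendix A.3 for the proof. The comparison survives the addition of the same nonnegative marginal penalty to both objectives. Hence the UBGM objective, and in particular that of GMMD, is equivalent to the cycle GAN objective with isometry regularization. This makes precise the connection proposed by Zhang et al. (2021).

### 3.3 Generalization to New Points

Another motivation for learning maps is that a discrete coupling does not apply to unseen data. On admissible spaces, a bounded number of matched pairs already determines an accurate extension.

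**Proposition 1 (Extension from $N+3$ pairs).** *Let $\mathcal X$ be admissible, $\mathcal Y$ arbitrary and $\pi\in\Pi(P,Q)$. Draw $(x_i,y_i)_{i=1}^{N+3}$ i.i.d. from $\pi$, and choose measurably*
$$\hat g(y)\in\operatorname*{argmin}_{x\in\mathcal X}\ \max_i\big|d(x,x_i)-d_{\mathcal Y}(y,y_i)\big| .$$
*Then $\mathbb E\int d(\hat g(y),x)\,\mathrm d\pi(x,y)\le C_v\,\mathsf B_1(\pi,\pi)$.*

The proof is in Appendix A.4. The bound has no additive sampling error.

### 3.4 Relation to Past Works

**Divergences across spaces.** Hur et al. (2021) force the two maps to be inverse by a binding constraint, and Mémoli and Needham (2022) compare the Gromov-Monge and GW distances. Redko et al. (2020) and Séjourné et al. (2021) show that the bilinear relaxation is exact for the quadratic loss with dissimilarities of negative type. Their argument uses concavity, which is not available for general geodesic distances or other exponents.

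**Distance profiles.** On a fixed closed manifold, finitely many distance functions give a bi-Lipschitz embedding (Katz and Katz, 2011). The closest uniform result is that of Colding and Naber (2013), who show that truncated distance profiles are bi-Lipschitz into $L^2$ on regions that are almost Euclidean at all small scales. Theorem 3 below needs no such hypothesis, and it controls the whole lower tail of $|d_a-d_b|$. Bi-Lipschitz charts at regular points are the subject of a recent preprint (OpenAI, 2026). We do not address the finite-dimensional embedding conjecture of Eriksson-Bique (2018, Conjecture 1-11).

**Geodesics.** Colding and Naber (2012) introduced Hessian estimates for heat-smoothed distance functions along almost minimizing geodesics. Deng (2020) extended their theory to RCD spaces and deduced that geodesics there do not branch. Step 2 in the proof of Theorem 4 is a version of the Colding-Naber estimate. Those works follow balls under a gradient flow. We instead move a heat kernel along the curve, so that its mass stays near the curve automatically.

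## 4 Two Comparison Theorems

In this section $\mathcal X$ is admissible, and constants depend only on $N$ and $\kappa$.

### 4.1 Volume of Approximate Bisectors

**Theorem 3 (Bisector inequality).** *For all $a\ne b$ in $\mathcal X$ and all $\delta>0$,*
$$\mathrm{vol}\big\{x:\ |d(a,x)-d(b,x)|\le\delta\,d(a,b)\big\}\le C\delta .$$

Linear dependence on $\delta$ is already optimal on flat tori. The proof, in Appendix A.5, uses that $d_a+d_b$ and $d_a-d_b$ have orthogonal gradients. This permits a Bishop-Gromov argument inside the level sets of $d_a-d_b$.

Taking $\delta=cv$ makes the set in Theorem 3 have $P$-measure at most $1/2$. Therefore, with $C$ now depending also on $\Lambda$,
$$d(a,b)\le Cv^{-1}\,\bar d(a,b)\qquad\text{for all }a,b\in\mathcal X. \tag{1}$$

### 4.2 Stability of Almost Minimizing Geodesics

Inequality (1) degenerates as the volume collapses. The next estimate does not.

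**Theorem 4 (Lipschitz non-branching).** *There is $\beta=\beta(N,\kappa)>0$ with the following property. Let $\eta\ge0$, and let $\sigma_1,\sigma_2:[0,1]\to\mathcal X$ be absolutely continuous curves with $\sigma_1(0)=\sigma_2(0)=o$ and*
$$\int_0^1|\dot\sigma_i|^2\,\mathrm dt\le d(o,\sigma_i(1))^2+\eta^2,\qquad i=1,2 .$$
*Set $D(t)=d(\sigma_1(t),\sigma_2(t))$. Then, for all $0<\delta\le1/2$ and $t_0,t_1\in[\delta,1-\delta]$,*
$$D(t_1)\le\delta^{-\beta}\big(D(t_0)\vee\eta\big).$$

The proof is in Appendix A.6.

**Remark 1 (Optimality and limit spaces).** Bending a Euclidean segment by $\eta$ costs energy of order $\eta^2$, so the dependence on $\eta$ is optimal. Geodesics of a Gromov-Hausdorff limit of admissible spaces are uniform limits of broken geodesics with $\eta\to0$. The estimate therefore passes to such limits, where it quantifies the non-branching theorem of Deng (2020).

## 5 Examples

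In both examples $\mathcal Y=\mathcal X$ carries the uniform measure, $f$ is the identity, and $g$ is a measure-preserving isometry. Thus $\Delta_1(f,g)$ equals the cross term $\varepsilon_1$.

### 5.1 Thin Tori

Let $N\ge3$ and $\mathcal X=\mathbb T^{N-1}\times(\mathbb R/2r\mathbb Z)$, where $\mathbb T^{N-1}$ is a fixed flat torus of diameter $1/2$ and $r\le 1/2$. Let $g$ be the half-turn of the last factor. Every point has round-trip error $r$, and $v\asymp r$.

If the projections of $x,y$ to $\mathbb T^{N-1}$ are at distance $t$, then $d(x,y)$ and $d(x,g(y))$ both lie in $[t,\sqrt{t^2+r^2}]$. They differ by at most $r^2/(2t)$. Since $N-1\ge2$, the function $1/t$ is integrable, so $\varepsilon_1\le Cr^2$. Consequently
$$d(A,B)=r\ge c\sqrt{\varepsilon_1}\qquad\text{and}\qquad d(A,B)\ge c\,\varepsilon_1/v .$$
Neither the square root nor the factor $v^{-1}$ in Theorem 1 can be improved.

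### 5.2 Spaces Without Curvature Bounds

Suppose only that $\mathrm{diam}\,\mathcal X\le1$ and $P(B(a,r))\ge cr^N$ for $r\le1$. On $B(a,d(a,b)/4)$ we have $|d_a-d_b|\ge d(a,b)/2$, so $\bar d\ge c\,d^{N+1}$. Inequality (3) of the appendix holds in any mm space. Together with Jensen's inequality, it gives $\mathbb E\,d(A,B)\le C\Delta_1^{1/(N+1)}$ for Monge pairs.

This exponent is attained. Give $\mathbb T^N\times\{0,1\}$ the metric $d_{\mathbb T}(x,y)\vee r|i-j|$, and let $g$ exchange the two sheets. Balls of radius $\rho\le1$ have mass comparable to $\rho^N$, uniformly in small $r$. Every round-trip error equals $r$. The cross distortion is at most $r$ and vanishes unless $d_{\mathbb T}<r$, so $\varepsilon_1\le Cr^{N+1}$.

## 6 Conclusion

An averaged cross distortion enforces cycle consistency at a rate governed by geometry. The optimal exponent is $1/(N+1)$ under a dimension bound, $1/2$ under a lower Ricci bound, and $1$ when the volume is also bounded below. In the middle regime we control all quantiles and the moments of order less than $\alpha$. Whether the square-root bound also holds for the mean remains open. Other directions are the growth of the constants with $N$ and the extension of Theorem 4 to RCD spaces.

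## References

- E. Calabi. An extension of E. Hopf's maximum principle with an application to Riemannian geometry. *Duke Math. J.* 25, 1958.
- J. Cheeger and T. Colding. Lower bounds on Ricci curvature and the almost rigidity of warped products. *Ann. of Math.* 144, 1996.
- T. Colding and A. Naber. Sharp Hölder continuity of tangent cones for spaces with a lower Ricci curvature bound and applications. *Ann. of Math.* 176, 2012.
- T. Colding and A. Naber. Lower Ricci curvature, branching and the bilipschitz structure of uniform Reifenberg spaces. *Adv. Math.* 249, 2013.
- Q. Deng. Hölder continuity of tangent cones in RCD(K,N) spaces and applications to non-branching. arXiv:2009.07956, 2020.
- S. Eriksson-Bique. Quantitative bi-Lipschitz embeddings of bounded-curvature manifolds and orbifolds. *Geom. Topol.* 22, 2018.
- Y. Hur, W. Guo and T. Liang. Reversible Gromov-Monge sampler for simulation-based inference. arXiv:2109.14090, 2021.
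- R. Jiang, H. Li and H. Zhang. Heat kernel bounds on metric measure spaces and some applications. *Potential Anal.* 44, 2016.
- K. Katz and M. Katz. Bi-Lipschitz approximation by finite-dimensional imbeddings. *Geom. Dedicata* 150, 2011.
- P. Li and S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.* 156, 1986.
- S. Lisini. Characterization of absolutely continuous curves in Wasserstein spaces. *Calc. Var.* 28, 2007.
- F. Mémoli. Gromov-Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.* 11, 2011.
- F. Mémoli and T. Needham. Comparison results for Gromov-Wasserstein and Gromov-Monge distances. arXiv:2212.14123, 2022.
- OpenAI. Bi-Lipschitz coordinates at regular points of noncollapsed RCD spaces. Preprint, github.com/openai/math, 2026.
- I. Redko, T. Vayer, R. Flamary and N. Courty. CO-Optimal Transport. *NeurIPS*, 2020.
- M.-K. von Renesse and K.-T. Sturm. Transport inequalities, gradient estimates, entropy and Ricci curvature. *Comm. Pure Appl. Math.* 58, 2005.
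- T. Séjourné, F.-X. Vialard and G. Peyré. The unbalanced Gromov Wasserstein distance: conic formulation and relaxation. *NeurIPS*, 2021.
- Z. Zhang, Y. Mroueh, Z. Goldfeld and B. Sriperumbudur. Cycle consistent probability divergences across different spaces. arXiv:2111.11328, 2021.
- J.-Y. Zhu, T. Park, P. Isola and A. Efros. Unpaired image-to-image translation using cycle-consistent adversarial networks. *ICCV*, 2017.

## A Proofs

Theorems 3 and 4 are proved last and use only the facts in Appendix A.1.

### A.1 Standard Facts

Let $\mathcal X$ be admissible and $K=(N-1)\kappa^2$. Let $H_t$ be the heat semigroup of the Laplace-Beltrami operator, with kernel $p_t$ relative to $\mathfrak m$. For every $x$ and almost every $y$, the minimizing geodesic $[x,y]$ is unique and $d$ is smooth near $(x,y)$.

**(F1) Laplacian comparison** (Calabi, 1958). For every $o$ and every Lipschitz $\varphi\ge0$,
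$$-\int\langle\nabla\varphi,\nabla d_o\rangle\le(N-1)\int(d_o^{-1}+\kappa)\,\varphi ,$$
where integrals are against volume. Replacing $\varphi$ by $d_o\varphi$ gives
$$-\int d_o\langle\nabla\varphi,\nabla d_o\rangle\le C\int\varphi,\qquad\text{and hence}\qquad H_t(d_o^2)\le d_o^2+Ct. \tag{2}$$

**(F2) Bishop-Gromov comparison.** For $r>0$ and $k\ge1$, we have $\mathrm{vol}\,B(x,r)\le Cr^N$ and $\mathfrak m(B(x,kr))\le Ck^N\mathfrak m(B(x,r))$. If $\xi\sim\mathfrak m$, the point of $[x,\xi]$ at distance $t\,d(x,\xi)$ from $x$ has law at most $t^{-N}e^{(N-1)\kappa(1-t)}\mathfrak m$.

**(F3) Segment inequality** (Cheeger and Colding, 1996). For $F\ge0$,
$$\iint_{B(z,R)^2}\Big(\int_{[x,y]}F\Big)\mathrm d\mathfrak m(x)\,\mathrm d\mathfrak m(y)\le CR\,\mathfrak m(B(z,R))\int_{B(z,2R)}F\,\mathrm d\mathfrak m .$$

**(F4) Gaussian bounds** (Li and Yau, 1986; Jiang et al., 2016). For $0<t\le1$,
$$c\,e^{-d(x,y)^2/(3t)}\le\mathfrak m(B(x,\sqrt t))\,p_t(x,y)\le Ce^{-d(x,y)^2/(5t)} .$$

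**(F5) Bochner inequality.** For Lipschitz $\phi$,
$$|\nabla H_\tau\phi|^2+2\int_0^\tau H_s\big(|\nabla^2H_{\tau-s}\phi|^2\big)\,\mathrm ds\le e^{2K\tau}H_\tau\big(|\nabla\phi|^2\big).$$
This follows by differentiating $s\mapsto e^{2Ks}H_s(|\nabla H_{\tau-s}\phi|^2)$ and applying Bochner's formula.

**(F6) Moving heat kernels.** Let $\sigma:I\to\mathcal X$ have finite energy and let $\tau>0$. There is a random absolutely continuous curve $\xi$ such that $\xi_t$ has density $p_\tau(\sigma(t),\cdot)$ for all $t$, and
$$\mathbb E\int_I|\dot\xi|^2\le e^{2K\tau}\int_I|\dot\sigma|^2 .$$
Indeed, $x\mapsto p_\tau(x,\cdot)\mathfrak m$ is $e^{K\tau}$-Lipschitz for the 2-Wasserstein distance (von Renesse and Sturm, 2005). A finite-energy Wasserstein curve is the family of marginals of a random curve with the same expected energy (Lisini, 2007).

### A.2 Proof of Theorem 1

Let $(A',Z',B')$ be an independent copy of $(A,Z,B)$.

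*Step 1 – Distortion.* Let $M$ be the midpoint of $[A,A']$. Given the preceding variables, draw $Z^*$ from the conditional law $\gamma(\cdot\mid M)$. By (F2), the law of $M$ given $(A,Z)$ is at most $CP$. So the joint law of $(A,Z)$ and $(M,Z^*)$ is at most $C\,\pi\otimes\gamma$. The same holds with $(A',Z')$ in place of $(A,Z)$. Since $d(A,A')=d(A,M)+d(A',M)$,
$$S:=d_{\mathcal Y}(Z,Z')-d(A,A')\le|d_{\mathcal Y}(Z,Z^*)-d(A,M)|+|d_{\mathcal Y}(Z',Z^*)-d(A',M)| .$$
Thus $\mathbb ES_+\le C\varepsilon_1$. Also, $\mathbb ES=\mathbb E[d_{\mathcal Y}(Z,Z')-d(A,B')]\ge-\varepsilon_1$. From $|S|=2S_+-S$ we get $\mathsf B_1(\pi,\pi)\le C\varepsilon_1$. Exchanging $\pi$ and $\gamma$ completes claim 1.

Comparing both $d(A,A')$ and $d(B,A')$ with $d_{\mathcal Y}(Z,Z')$ gives, in any mm space,
$$\mathbb E\,\bar d(A,B)\le\mathsf B_1(\pi,\pi)+\varepsilon_1. \tag{3}$$
In the present setting, therefore, $\mathbb E\,\bar d(A,B)\le C\varepsilon_1$.

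*Step 2 – The square-root bound.* Let $O\sim\mathfrak m$ be independent of $(A,B)$, and let $W$ be the midpoint of $[O,A]$. Given $(A,B)$, both $O$ and $W$ have law at most $CP$. Hence
$$U:=|d_A-d_B|(O)+|d_A-d_B|(W)$$
satisfies $U\le2$ and $\mathbb EU\le C\varepsilon_1$.

Fix $0<\delta\le1/4$ and put $T=1-\delta$. Let $E_o$ be the set of points $\sigma(T)$, where $\sigma:[0,1]\to\mathcal X$ is a constant-speed minimizing geodesic from $o$. By (F2), $\mathfrak m(E_o)\ge1-C\delta$. So $A$ and $B$ both lie in $E_O$ with probability at least $1-C\delta$.

On this event, choose such geodesics $\sigma_1,\tilde\sigma$ from $O$ with $\sigma_1(T)=A$ and $\tilde\sigma(T)=B$. Almost surely $\sigma_1(T/2)=W$. Define $\sigma_2$ to follow $\sigma_1$ on $[0,T/2]$, a constant-speed minimizing geodesic from $W$ to $B$ on $[T/2,T]$, and $\tilde\sigma$ on $[T,1]$.

Let $\ell=d(O,B)$. Both $d(O,W)$ and $d(W,B)$ are at most $\ell/2+U$, so
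$$\int_0^1|\dot\sigma_2|^2\le\frac{(\ell+2U)^2}{T}+\frac{\delta\ell^2}{T^2}\le\frac{\ell^2}{T^2}+16U=d(O,\sigma_2(1))^2+16U .$$
Theorem 4 with $t_0=T/2$ and $t_1=T$ gives $d(A,B)\le4\delta^{-\beta}\sqrt U$. By Markov's inequality, $\mathbb P(U>\varepsilon_1/\delta)\le C\delta$. Therefore
$$\mathbb P\big(d(A,B)>4\delta^{-\beta-1/2}\sqrt{\varepsilon_1}\big)\le C\delta .$$
This proves claim 2 for large $\lambda$, with $\alpha=(\beta+1/2)^{-1}$. Enlarging $C$ covers the remaining $\lambda$.

*Step 3 – The linear bound.* The estimate for the mean follows from (1) and (3). For general $p$, let $R=|d(B,A')-d(A,B')|$. Comparing both terms with $d_{\mathcal Y}(Z,Z')$ gives $\|R\|_{L^p}\le2\varepsilon_p$. Moreover,
$$|d(A,A')-d(B,A')|\le d(A',B')+R .$$
Averaging over the primed variables and applying Jensen's inequality yields
$$\|\bar d(A,B)\|_{L^p}\le Cv^{-1}\varepsilon_1+2\varepsilon_p .$$
Now apply (1), using $\varepsilon_1\le\varepsilon_p$ and $v\le C$. ∎

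### A.3 Proof of Theorem 2

Define
$$e(x)=\int\big|d(x,x')-d_{\mathcal Y}(f(x),f(x'))\big|\,\mathrm dP(x'),\qquad h(y)=\int\big|d(g(y),x')-d_{\mathcal Y}(y,f(x'))\big|\,\mathrm dP(x').$$
Both functions take values in $[0,1]$ and are $(1+L)$-Lipschitz. Their means are $\int e\,\mathrm dP=\Delta^{(1)}_{\mathcal X}$ and $\int h\,\mathrm dQ=\Delta^{(1)}_{\mathcal X,\mathcal Y}$. The following lemma replaces measure preservation.

**Lemma 1.** *If $\Phi:\mathcal Y\to[0,1]$ is $(1+L)$-Lipschitz, then*
$$\int\Phi\circ f\,\mathrm dP\le2(1+L)\Delta^{(1)}_{\mathcal X}(f)+C_v\int\Phi\,\mathrm dQ .$$

*Proof.* Put $\rho=\Phi/(2(1+L))$, which is $\frac12$-Lipschitz, and let $G=\{x:e(x)<\rho(f(x))\}$. The integral of $\rho\circ f$ outside $G$ is at most $\Delta^{(1)}_{\mathcal X}$.

For $x\in G$, let $B_x=B(f(x),\rho(f(x)))\subset\mathcal Y$. On $B_x$, the ratio $\rho/\rho(f(x))$ lies between $1/2$ and $3/2$. By (F2), $Q(B_x)\ge c\rho(f(x))^N$. Hence
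$$\rho(f(x))\le C\int_{B_x}\rho^{1-N}\,\mathrm dQ .$$

Fix $y$ with $\rho(y)>0$. If $x,x'\in G$ and $y\in B_x\cap B_{x'}$, then
$$\bar d(x,x')\le e(x)+e(x')+d_{\mathcal Y}(f(x),f(x'))\le8\rho(y).$$
By (1) and (F2), it follows that $P\{x\in G:y\in B_x\}\le C_v\rho(y)^N$. Fubini's theorem gives $\int_G\rho\circ f\,\mathrm dP\le C_v\int\rho\,\mathrm dQ$. Multiply by $2(1+L)$. ∎

The triangle inequality gives $\bar d(x,g(f(x)))\le e(x)+h(f(x))$. By (1) and Lemma 1,
$$\int d\big(x,g(f(x))\big)\,\mathrm dP\le C_v(1+L)\Delta_1 .$$
The other half of $\mathsf{Cyc}$ is symmetric, which proves the upper bound.

For the lower bound, $h(y)\le e(g(y))+d_{\mathcal Y}(f(g(y)),y)$. Integrate, and apply Lemma 1 with the spaces exchanged and $\Phi=e$:
$$\Delta^{(1)}_{\mathcal X,\mathcal Y}\le2(1+L)\Delta^{(1)}_{\mathcal Y}+C_v\Delta^{(1)}_{\mathcal X}+\mathsf{Cyc}.\qquad∎$$

### A.4 Proof of Proposition 1

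Fix $x\in\mathcal X$, an index $i$ and $t>0$. Let
$$R_i(t)=\max\Big\{d(x,b):\ \max_{j\ne i}|d(b,x_j)-d(x,x_j)|\le t\Big\}.$$
For $k\ge0$, (F2) gives a deterministic $t$-net of the annulus $\{2^kt<d_x\le2^{k+1}t\}$, contained in the annulus and of size at most $C2^{kN}$. If $R_i(t)\in(2^kt,2^{k+1}t]$, then some net point $b$ satisfies $|d_b-d_x|(x_j)\le2t$ for all $j\ne i$. By Theorem 3 and independence, this has probability at most
$$C2^{kN}(C_v2^{-k})^{N+2}\le C_v4^{-k}.$$
Summing over $k$ gives $\mathbb ER_i(t)\le C_vt$. By monotonicity this also holds for $t=0$.

Now fix $(x,y)$ and let $\eta_i=|d(x,x_i)-d_{\mathcal Y}(y,y_i)|$. The minimality of $\hat g(y)$ implies
$$\max_j|d(\hat g(y),x_j)-d(x,x_j)|\le2\max_i\eta_i,\qquad\text{so}\qquad d(\hat g(y),x)\le\sum_iR_i(2\eta_i).$$
The function $R_i$ is independent of $\eta_i$. Take expectations and integrate against $\pi$. ∎

### A.5 Proof of Theorem 3

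Since $v\le C$, we may assume $\delta\le1/4$. All integrals are against volume. Put
$$r=d(a,b),\qquad h=\frac{\delta r}2,\qquad s=\frac{d_a+d_b}2,\qquad u=\frac{d_a-d_b}2 .$$
We must bound the volume of $\{|u|\le h\}$. Since $|\nabla d_a|=|\nabla d_b|=1$ almost everywhere,
$$\langle\nabla s,\nabla u\rangle=0,\qquad|\nabla s|^2+|\nabla u|^2=1. \tag{4}$$
We have $r/2\le s\le1$ and $2h\le s/2$. In particular, $d_a,d_b\ge s/2$ on the strip $\Sigma=\{|u|<2h\}$. By (F2), $\mathrm{vol}\{s\le t\}\le Ct^N$, and summing over dyadic values of $t$ gives
$$\int s^{-N-1}\le C/r. \tag{5}$$

*Step 1 – Energy across the strip.* Let $\chi(u)=\min\{(u+2h)_+,4h\}$ and $\varphi=\chi(u)s^{-N-1}$. By (4) and $\nabla d_b=\nabla s-\nabla u$,
$$-\langle\nabla\varphi,\nabla d_b\rangle=\mathbf 1_\Sigma\,s^{-N-1}|\nabla u|^2+(N+1)\chi(u)s^{-N-2}|\nabla s|^2 .$$
Both terms are nonnegative. Apply (2) with $o=b$, discard the second term, and use (5):
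$$\int_\Sigma s^{-N}|\nabla u|^2\le Ch\int s^{-N-1}\le C\delta. \tag{6}$$

*Step 2 – Volume comparison along the strip.* On $[r/2,1]$, define
$$J(s)=(s^2-4h^2)^{(N-1)/2}e^{(N-1)\kappa s},\qquad w(s)=\frac{2-s}{J(s)} .$$
Then $J\le C$ and
$$0\le-w'=\frac1J+\frac{J'}Jw\le Cs^{-N}. \tag{7}$$
On $\Sigma$,
$$(N-1)\Big(\frac1{2d_a}+\frac1{2d_b}+\kappa\Big)=(N-1)\Big(\frac{s}{s^2-u^2}+\kappa\Big)\le\frac{J'}J .$$
Choose a Lipschitz $\zeta$ with $\mathbf 1_{[-h,h]}\le\zeta\le\mathbf 1_{(-2h,2h)}$. Apply (F1) to $\varphi=\zeta(u)w(s)$ with $o=a$ and with $o=b$, and average. The term containing $\zeta'$ vanishes by (4), which leaves
$$\int\zeta(u)(-w')\big(1-|\nabla u|^2\big)\le\int\zeta(u)\frac{J'}Jw .$$
By (7) and (6),
$$\int\frac{\zeta(u)}{J(s)}\le\int\zeta(u)(-w')|\nabla u|^2\le C\int_\Sigma s^{-N}|\nabla u|^2\le C\delta .$$
The left side is at least $c\,\mathrm{vol}\{|u|\le h\}$. ∎

### A.6 Proof of Theorem 4

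We surround each curve by a moving heat kernel. We show that both clouds approximately follow one smooth gradient field with a controlled Hessian, so their distance cannot change quickly.

We may assume $0<\eta\le1$: the case $\eta>1$ is trivial, and $\eta=0$ follows by a limit. Each curve then has energy at most $2$. Fix $0<\theta\le1/2$ and a closed interval $I\subset[\theta,1-\theta]$ with $|I|\le\theta$. Set
$$\rho=\eta\vee\max_ID\le1,\qquad\tau=\rho^2,\qquad E=\tau/\theta,$$
so that $\eta^2\le\tau\le E$. Let $\phi_t=d_o^2/(2t)$. Almost everywhere,
$$-2\,\partial_t\phi_t=|\nabla\phi_t|^2=2\phi_t/t. \tag{8}$$

*Step 1 – Smoothing barely changes the action.* Let $\sigma$ be either curve. Put
$$\ell=d(o,\sigma(1)),\qquad\mathcal A(t)=\frac12\int_0^t|\dot\sigma|^2,\qquad\psi_t=\frac{d_{\sigma(1)}^2}{2(1-t)} .$$
The triangle and Cauchy-Schwarz inequalities give $\phi_t+\psi_t\ge\ell^2/2$ on $\mathcal X$. They also give
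$$\phi_t(\sigma(t))\le\mathcal A(t),\qquad\psi_t(\sigma(t))\le\mathcal A(1)-\mathcal A(t).$$
Let $0\le q\le\tau$ and $t\in I$. By (2), $H_q\phi_t(\sigma(t))\le\mathcal A(t)+Cq/\theta$, and
$$H_q\phi_t(\sigma(t))\ge\frac{\ell^2}2-H_q\psi_t(\sigma(t))\ge\mathcal A(t)-\frac{\eta^2}2-\frac{Cq}\theta .$$
Hence
$$\big|H_q\phi_t(\sigma(t))-\mathcal A(t)\big|\le CE. \tag{9}$$
Since $\mathcal A\le1$ and $|I|\le\theta\le t$, equations (8) and (9) also give
$$\tau\int_IH_q\big(|\nabla\phi_t|^2\big)(\sigma(t))\,\mathrm dt\le2\tau(1+CE)\le CE. \tag{10}$$

*Step 2 – Hessian bound.* Take $\sigma=\sigma_1$. By (8) and $\langle X,Y\rangle\le(|X|^2+|Y|^2)/2$,
$$\frac{\mathrm d}{\mathrm dt}\Big[H_\tau\phi_t(\sigma_1(t))-\mathcal A(t)\Big]\le-\frac12\Big(H_\tau\big(|\nabla\phi_t|^2\big)-|\nabla H_\tau\phi_t|^2\Big)(\sigma_1(t)).$$
Integrate over $I$ and use (9). Then apply (F5), absorbing the factor $e^{2K\tau}-1\le C\tau$ by (10). This gives
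$$\int_0^\tau\!\!\int_IH_s\big(|\nabla^2H_{\tau-s}\phi_t|^2\big)(\sigma_1(t))\,\mathrm dt\,\mathrm ds\le CE .$$
So there is $s\in[\tau/2,3\tau/4]$ for which the smooth functions $h_t=H_{\tau-s}\phi_t$ satisfy
$$\int_IH_s\big(|\nabla^2h_t|^2\big)(\sigma_1(t))\,\mathrm dt\le C/\theta. \tag{11}$$

*Step 3 – Both clouds follow $\nabla h_t$.* Let $\tau'=c_0\tau$, and let $\xi^1,\xi^2$ be independent random curves given by (F6) for $\sigma_1,\sigma_2$ at heat time $\tau'$. By (2), $\mathbb E\,d(\xi^i_t,\sigma_i(t))^2\le C\tau'$. Fix $c_0=c_0(N,\kappa)\le1/50$ so small that
$$\mathbb E\,d(\xi^i_t,\sigma_i(t))\le\rho/32. \tag{12}$$
For either cloud $\xi$ and its curve $\sigma$,
$$|\dot\xi_t-\nabla h_t(\xi_t)|^2=|\dot\xi_t|^2-2\frac{\mathrm d}{\mathrm dt}\big[h_t(\xi_t)\big]+\big(2\partial_th_t+|\nabla h_t|^2\big)(\xi_t).$$
Integrate over $I$ and take expectations, term by term.

- By (F6), the first term contributes at most $\int_I|\dot\sigma|^2+C\tau$.
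- We have $\mathbb Eh_t(\xi_t)=H_q\phi_t(\sigma(t))$ with $q=\tau'+\tau-s\le\tau$. By (9), the second term contributes at most $-\int_I|\dot\sigma|^2+CE$.
- By (8) and (F5), $2\partial_th_t+|\nabla h_t|^2\le C\tau H_{\tau-s}(|\nabla\phi_t|^2)$. By (10), the third term contributes at most $CE$.

Therefore
$$\mathbb E\int_I|\dot\xi^i_t-\nabla h_t(\xi^i_t)|^2\,\mathrm dt\le C\rho^2/\theta,\qquad i=1,2. \tag{13}$$

*Step 4 – Segments between the clouds.* We claim that, for $t\in I$ and $F\ge0$,
$$\mathbb E\int_{[\xi^1_t,\xi^2_t]}F\le C\rho\,H_sF(\sigma_1(t)). \tag{14}$$
Write $z=\sigma_1(t)$ and $V=\mathfrak m(B(z,\rho))$. Since $D(t)\le\rho$, we have $d(\sigma_i(t),x)^2\ge d(z,x)^2/2-\rho^2$. Using (F2), (F4), $\tau'\le\tau/50$ and $s\in[\tau/2,\tau]$, we obtain
$$p_{\tau'}(\sigma_i(t),x)\le\frac CV\,e^{-5d(z,x)^2/\rho^2},\qquad p_s(z,x)\ge\frac cV\,e^{-d(z,x)^2/\rho^2}.$$
For $k\ge1$, consider the pairs $(x,y)$ with $(k-1)\rho\le d(z,x)\vee d(z,y)<k\rho$. By (F3) and (F2), they contribute to the left side of (14) at most
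$$\frac C{V^2}e^{-5(k-1)^2}\cdot k\rho\cdot k^NV\int_{B(z,2k\rho)}F\,\mathrm d\mathfrak m\ \le\ C\rho\,k^{N+1}e^{4k^2-5(k-1)^2}H_sF(z).$$
The sum over $k$ converges, which proves (14).

*Step 5 – Conclusion.* For each $t$, the pair $(\xi^1_t,\xi^2_t)$ has a density, so $d$ is almost surely smooth there. The first variation formula gives, almost surely and for almost every $t$,
$$\Big|\frac{\mathrm d}{\mathrm dt}d(\xi^1_t,\xi^2_t)\Big|\le\sum_{i=1,2}\big|\dot\xi^i_t-\nabla h_t(\xi^i_t)\big|+\int_{[\xi^1_t,\xi^2_t]}|\nabla^2h_t| .$$
Integrate, take expectations, and use (11)–(14) with the Cauchy-Schwarz inequality. For all $t',t''\in I$,
$$|D(t'')-D(t')|\le\frac\rho8+C\rho\sqrt{|I|/\theta}.$$
If $|I|\le c_1\theta$ for a small $c_1=c_1(N,\kappa)$, the right side is at most $\rho/4$. Since $\rho=\max_I(D\vee\eta)$, the function $D\vee\eta$ then varies on $I$ by a factor of at most $4/3$.

Finally, $[\delta,1-\delta]$ is covered by the intervals $[2^{-j-1},2^{-j}]$ with $1\le j\le\log_2(1/\delta)$, together with their reflections about $1/2$. Cut each into $\lceil1/c_1\rceil$ equal pieces and apply the preceding estimate with $\theta=2^{-j-1}$. Multiplying along the chain,
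$$D(t_1)\vee\eta\le(4/3)^{2\lceil1/c_1\rceil\log_2(1/\delta)}\big(D(t_0)\vee\eta\big).$$
This is the claim, with $\beta=2\lceil1/c_1\rceil\log_2(4/3)$. ∎
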